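# The minimax cost of a jump over convex translation-invariant smoothness classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is assumed to be smooth except at one point, where it and its first $m-1$ derivatives may jump. The cost of the jump is the squared minimax length of a confidence interval for a one-sided limit at that point, divided by the same quantity without a jump. In the white noise model on the line, with a known change-point, the cost is shown to be bounded by a constant depending only on $m$. This holds at every noise level and for every convex, symmetric, translation-invariant class satisfying a local compactness condition. The best constant is $\pi m+O(m^{9/10})$. For classes defined by a quadratic constraint it is found exactly, and equals $1+\pi^2/4$ for a jump in level. For the Sobolev class of order $k$, a jump in level costs exactly $1+k^2\sin^2(\pi/2k)$, whereas one-sided estimation costs $2k$. For Sobolev and Hölder classes of integer order $k\ge\max(2,m)$, the results carry over asymptotically to Gaussian regression with an unknown change-point, provided that the jump is bounded away from zero and the function and its slope are bounded.

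*Keywords:* Boundary kernel, change-point, minimax lower bound, modulus of continuity, Remez inequality, sharp constant.

## 1. Introduction

We study how accurately a regression function can be estimated at a point where it jumps. Kang, Koo and Park (2000) consider the model

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $g=f+\Delta1_{[\tau,1]}$ and $f$ is smooth. They remove an estimated step from the data, apply an ordinary smoother, and restore the step. They prefer this to the separate boundary fits of Müller (1992), because observations on both sides of $\tau$ contribute to the estimate.

This advantage is confined to a shrinking neighbourhood of $\tau$, so neither the global $L_2$ rate nor the limit law at a fixed $t\ne\tau$ can measure it. Indeed, Oudshoorn (1998) showed that finitely many jumps do not even change Pinsker's constant. We therefore estimate the right-hand limit of $g$ at $\tau$ itself. We allow the more general form

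$$g(t)=f(t)+P_+(t-\tau),\qquad P_+=P\,1_{[0,\infty)}, \tag{2}$$

where $P$ is an unknown polynomial of degree less than $m$. The case $m=1$ is the model of Kang et al. If $f$ is restricted only through its $k$th derivative, the case $m=k$ leaves the two sides unmatched.

The question is how much of the accuracy available at a smooth point can be kept at the jump. In the white noise model with known $\tau$, we show that the squared minimax error grows by a factor of at most $\pi m+O(m^{9/10})$. The bound is uniform over convex, symmetric, translation-invariant classes with a local compactness property. A lower bound for all estimators shows that $\pi$ cannot be reduced. For quadratic classes we obtain the best factor for every $m$.

The decomposition into a smooth part and a singular part was exploited by Eubank and Speckman (1994) and Porter (2003) to estimate the size of a discontinuity, and by Pein (2021) to detect change-points. Minimax estimation at a boundary was studied for particular classes by Cheng, Fan and Marron (1997) and Gao (2018). For a given convex class, Donoho (1994) and Armstrong and Kolesár (2018) reduce optimal inference to a modulus of continuity. We use that reduction, and our task is to compare two moduli uniformly over the class. We know of no earlier comparison of this kind.

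For Sobolev classes, the cases $m=0$ and $m=k$ correspond to known sharp inequalities on the line (Taikov, 1968) and the half-line (Gabushin, 1969; Kalyabin, 2004; Lunev and Oridoroga, 2009). The value $2k$ below is therefore not new. Our proofs adapt the device of closing the gaps of a set, which goes back to Remez (1936); see also Bojanov (1993).

Section 2 defines the classes and the measure of accuracy. The theorems are stated in Section 3, and some constants are tabulated in Section 4. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Minimax accuracy at a change-point

Until Theorem 4 we take $\tau=0$ to be known and use the white noise counterpart of (1),

$$dY(t)=g(t)\,dt+\sigma n^{-1/2}\,dW(t),\qquad t\in\mathbb R. \tag{3}$$

A nonempty set $\mathcal F$ of continuous real functions on $\mathbb R$ is called a *smoothness class* if it satisfies two conditions.

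**(F1)** $\mathcal F$ is convex and invariant under translations, and $-\mathcal F=\mathcal F$.

**(F2)** Every sequence in $\mathcal F$ that is bounded in $L_2[-T,T]$ for each $T$ has a subsequence converging locally uniformly to a member of $\mathcal F$.

The main examples are the Sobolev ($p=2$) and Hölder ($p=\infty$) classes

$$\mathcal F_{k,p}=\{f: f^{(k-1)}\text{ is locally absolutely continuous},\ \|f^{(k)}\|_p\le L\}.$$

Other examples are classes with a prescribed modulus of continuity, classes with prescribed bounds on all derivatives, and intersections of these.

Write $\tilde u(\xi)=\int u(t)e^{-i\xi t}dt$ for the Fourier transform. If $f+P_+\in L_2$ for some polynomial $P$, then the distribution $\tilde f$ is a function away from the origin. A smoothness class is *quadratic* if there is an even measurable $w:\mathbb R\to[0,\infty)$ such that a continuous $f$ of this kind belongs to $\mathcal F$ exactly when

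$$J_w(f)=\frac1{2\pi}\int_{\xi\neq0}w|\tilde f|^2\le1.$$

For example, $\mathcal F_{k,2}$ is quadratic with $w=\xi^{2k}/L^2$.

Put $\mathcal G_m=\{f+P_+:f\in\mathcal F,\ \deg P<m\}$ and $\mathcal G_0=\mathcal F$. For $g\in\mathcal G_m$, the value $g(0)$ is the right-hand limit. Fix $0<\alpha<1/2$. An estimator $\hat\theta$ has *accuracy* $r$ if

$$\Pr\nolimits_g\{\hat\theta>g(0)+r\}\le\alpha,\qquad \Pr\nolimits_g\{\hat\theta<g(0)-r\}\le\alpha\qquad\text{for all }g\in\mathcal G_m. \tag{4}$$

Let $r_m$ be the infimum of such $r$ over all estimators. It is the minimax half-length of a fixed-length confidence interval with error probability at most $\alpha$ in each tail. In particular, $r_0$ is the best accuracy of an oracle that knows $P$.

Let $z$ be the upper $\alpha$ quantile of $N(0,1)$, and put $\delta=z\sigma n^{-1/2}$. The next lemma is the form of Donoho's (1994) reduction that we need.

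**Lemma 1** *For every smoothness class and $m\ge0$,*

$$r_m=\sup\{g(0):g\in\mathcal G_m,\ \|g\|_2\le\delta\}<\infty. \tag{5}$$

*Moreover, $r_m=\inf_K\{B(K)+\delta\|K\|_2\}$, where $K$ ranges over compactly supported functions in $L_2$ and $B(K)=\sup_{g\in\mathcal G_m}|g(0)-\int Kg|$.*

## 3. The cost of a jump and asymptotic results

Let $C_m^*$ be the smallest constant such that $r_m^2\le C_m^*r_0^2$ for all smoothness classes and all $n$, $\sigma$ and $\alpha$.

**Theorem 1** *In model (3), $C_m^*$ is finite for every $m\ge1$. Moreover:*

*(a) $C_m^*=\pi m+O(m^{9/10})$ as $m\to\infty$;*

*(b) $4\le C_1^*\le49$.*

For quadratic classes the best constant has a closed form. Define

$$C_m=a_m^2+a_{m+1}^2,\qquad a_m=\sqrt\pi\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)}. \tag{6}$$

Thus $C_1=1+\pi^2/4$ and $C_2=4+\pi^2/4$. Since $a_ma_{m+1}=\pi m/2$ and $a_m\le a_{m+1}\le a_{m+2}=(1+1/m)a_m$, we have $\pi m\le C_m\le\pi m+\pi/(2m)$.

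**Theorem 2** *In model (3), every quadratic smoothness class satisfies $r_m^2\le C_mr_0^2$ for all $m\ge1$. No smaller constant has this property.*

Sharpness follows from an exact evaluation for Sobolev classes. For $1\le m\le k$ and $\vartheta=\pi/(2k)$, put

$$C_{m,k}=\prod_{j=1}^{\lfloor m/2\rfloor}\frac{\sin^2 2j\vartheta}{\sin^2(2j-1)\vartheta}+k^2\sin^2\vartheta\prod_{j=1}^{\lfloor (m-1)/2\rfloor}\frac{\sin^2(2j+1)\vartheta}{\sin^2 2j\vartheta}. \tag{7}$$

To describe an optimal estimator for $m=1$, let $H=1_{[0,\infty)}$, let $\tilde K(\xi)=\{1+(b\xi)^{2k}\}^{-1}$, and put $G=H-K*H$. Define

$$\hat\Delta=\frac{\int G\,dY}{\int GH},\qquad \hat\theta=\int K(t)\{dY(t)-\hat\Delta H(t)\,dt\}+\hat\Delta. \tag{8}$$

**Theorem 3** *Consider model (3).*

*(a) For $\mathcal F_{k,2}$ and $1\le m\le k$, we have $r_m^2=C_{m,k}r_0^2$. In particular,*

$$r_1^2/r_0^2=1+k^2\sin^2(\pi/2k),\qquad r_k^2/r_0^2=2k.$$

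*(b) For $\mathcal F_{k,2}$ and $m=1$, the estimator (8) with $b^{2k}=\delta^2/\{(2k-1)L^2\}$ has accuracy $r_1$.*

*(c) For both $\mathcal F_{k,2}$ and $\mathcal F_{k,\infty}$, and for fixed $m$, we have $r_m^2/r_0^2\to C_m$ as $k\to\infty$.*

Estimator (8) has the form proposed by Kang et al., with a partial spline estimate of $\Delta$ in place of a difference of one-sided fits. That form is therefore exactly minimax at the jump for Sobolev classes. For $k\ge2$, however, no method has a cost below 3.

One-sided methods behave differently. On $[0,\infty)$ every member of $\mathcal G_k$ agrees with a member of $\mathcal F_{k,2}$. Hence an estimator using only the data to the right of the jump has a cost of at least $2k$, even if only the level jumps.

We now return to (1) and (2), with independent $N(0,\sigma^2)$ errors and unknown $\tau$. Fix a closed interval $Q\subset(0,1)$ and constants $M>\Delta_0>0$. Consider all $g$ of the form (2) with $f\in\mathcal F_{k,p}$, $\tau\in Q$, $|P(0)|\ge\Delta_0$, and $|g|,|g'|\le M$ on $[0,1]\setminus\{\tau\}$. Let $r_m^{\rm reg}$ be the minimax accuracy for $g(\tau)$ over this family, defined as in (4). For $m=0$, take $P=0$ and $\tau$ known.

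**Theorem 4** *For fixed $k\ge2$, $p\in\{2,\infty\}$ and $0\le m\le k$, we have $r_m^{\rm reg}/r_m\to1$ as $n\to\infty$.*

## 4. Numerical results

Table 1 is computed from (6) and (7).

*Table 1. The cost $r_m^2/r_0^2$ for the Sobolev class of order $k$.*

| $k$ | $m=1$ | $m=2$ | $m=3$ | $m=k$ (one-sided) |
|---|---|---|---|---|
| 1 | 2 | | | 2 |
| 2 | 3 | 4 | | 4 |
| 3 | 3.25 | 5.25 | 6 | 6 |
| 4 | 3.34 | 5.76 | 7.41 | 8 |
| 10 | 3.45 | 6.35 | 9.18 | 20 |
| $\infty$ | 3.47 | 6.47 | 9.55 | $\infty$ |

For a jump in level, using both sides gains nothing when $k=1$. It reduces the squared length of the interval by one quarter when $k=2$, and by more than one half when $k=4$.

## 5. Concluding remarks

The worst possible loss at a jump is governed by the number of derivatives that may jump. Asymptotically, each of them adds $\pi$ to the cost. The loss from splitting the sample has no bound that is uniform over smoothness classes.

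The boundedness in Theorem 1 also holds for mean squared error. Choose $\alpha$ so that $z=1$. Then Lemma 1 and Chebyshev's inequality place the minimax mean squared error between $\alpha r_m^2$ and $r_m^2$.

We have not found $C_m^*$ exactly for any fixed $m$, although Theorem 1(b) shows that $C_1^*>C_1$. Also, the bounds for arbitrary classes are proved only in model (3), with known $\tau$. The passage to regression with unknown $\tau$ covers the families in Theorem 4.

## 6. Proofs

We use two elementary facts. The first is the Carlson–Beurling inequality

$$\|u\|_1^2\le\|\tilde u\|_2\,\|\tilde u'\|_2. \tag{9}$$

For the second, let $u\in L_2$ be real, right-continuous, and continuous apart from a jump $c_1$ at 0. If $\operatorname{Re}\tilde u$ is integrable, Fourier inversion for the even part of $u$ gives

$$u(0)=\frac{c_1}2+\frac1{2\pi}\int\operatorname{Re}\tilde u. \tag{10}$$

### 6.1. Proof of Lemma 1

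Denote the supremum in (5) by $\omega$. Suppose that (4) holds, and that $g\in\mathcal G_m$ has $\|g\|_2<\delta$ and $g(0)>r$. The sign of $\hat\theta$ then tests $g$ against $-g$ with both error probabilities at most $\alpha$. This contradicts the Neyman–Pearson lemma, so $r_m\ge\omega$.

Define $\omega_T$ like $\omega$, using the norm of $L_2[-T,T]$. Let $g_T=f_T+(P_T)_+$ be feasible for $\omega_T$, where $T\to\infty$. We claim that the coefficients of $P_T$ stay bounded.

Otherwise, divide by their norm, multiply by an arbitrary constant, and apply (F2). This gives $P\neq0$ such that every multiple of $P_+$ lies in $\mathcal F$. By (F1), so does every linear combination of translates of $P_+$. These include the $m$th differences of $P_+$, which are nonzero and have arbitrarily short support. Normalized to have supremum norm one, they contradict (F2).

Thus (F2) gives a subsequence of $g_T$ converging locally uniformly to a function that is feasible for $\omega$. Hence $\omega_T\downarrow\omega<\infty$.

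For large $T$, define on $L_2[-T,T]$

$$\Psi(u)=\sup\{g(0):g\in\mathcal G_m,\ \|g-u\|_{L_2[-T,T]}\le\delta\}.$$

This function is concave, is at most $(1+\|u\|_2/\delta)\omega_T$, and is nonnegative for $\|u\|_2\le\delta$. It therefore has a supergradient $K$ at 0. Taking $u=g-\delta K/\|K\|_2$, or $u=g$ if $K=0$, gives

$$g(0)\le\omega_T+\int Kg-\delta\|K\|_2.$$

By symmetry, $B(K)+\delta\|K\|_2\le\omega_T$. Finally, any estimator $\int K\,dY$ has accuracy $B(K)+\delta\|K\|_2$. □

### 6.2. An inequality for polynomials

Away from the origin, the transform of $P_+$ is

$$q(\xi)=\sum_{j=1}^mc_j(i\xi)^{-j},\qquad c_j=P^{(j-1)}(0).$$

Let $\mathcal Q_m$ be the set of such functions with real coefficients. For an even integrable $s:\mathbb R\to[0,1]$, put

$$V(s)=\frac1{2\pi}\int s,\qquad I_s(q)=\frac1{2\pi}\int(1-s)|q|^2,\qquad \ell_s(q)=\frac{c_1}2+\frac1{2\pi}\int(1-s)\operatorname{Re}q.$$

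The last integral converges whenever $I_s(q)<\infty$. Define

$$V_m(s)=V(s)+\sup\{\ell_s(q)^2:q\in\mathcal Q_m,\ I_s(q)\le1\}.$$

**Lemma 2** *(a) $V_m(s)\le C_mV(s)$, with equality for $s=1_{[-N,N]}$.*

*(b) If $s(\xi)=\{1+(b\xi)^{2k}\}^{-1}$ and $1\le m\le k$, then $V_m(s)=C_{m,k}V(s)$.*

*Proof.* Let $N=\pi V(s)$, and let $d\mu=(1-s)\,d\xi$ on $(0,\infty)$. Suppose first that $\mu_j=\int\xi^{-2j}d\mu$ is finite for $1\le j\le m$. Put

$$D_l=\min_R\int R^2\xi^{-2}d\mu,\qquad E_l=\max_R\int(1-R^2)\,d\mu,$$

where $R$ ranges over polynomials in $\xi^{-2}$ of degree at most $l$ with constant term 1.

Let $l_0=\lfloor m/2\rfloor$ and $l_1=\lfloor(m-1)/2\rfloor$. The inequalities

$$c_1^2D_{l_1}\le\int(\operatorname{Im}q)^2d\mu,\qquad \Big(\int\operatorname{Re}q\,d\mu\Big)^2\le E_{l_0}\int(\operatorname{Re}q)^2d\mu$$

hold and are sharp. For the second, take $R=1-x\operatorname{Re}q$ and optimize over $x$. The real and imaginary parts of $q$ vary independently, so

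$$V_m(s)=\frac{N+E_{l_0}}\pi+\frac\pi{4D_{l_1}}. \tag{11}$$

*Evaluation.* The ratio $V_m/V$ is unchanged by dilation of $s$. For $s=(1+\xi^{2k})^{-1}$, write $[x]=\sin(x\vartheta)/\vartheta$. For $s=1_{[-1,1]}$, write $[x]=x$. In both cases $N=1/[1]$ and $\mu_j=1/[2j-1]$.

It follows that $D_l$ and $-(N+E_l)$ are the minima of

$$\sum_{i,j=0}^l\frac{x_ix_j}{[2i+2j+\nu]}\qquad\text{subject to }x_0=1,$$

for $\nu=1$ and $\nu=-1$, respectively. Each minimum is the determinant of the matrix divided by its minor on the indices $1,\dots,l$. Cauchy's determinant formula

$$\det\frac1{[y_i+y_j]}=\frac{\prod_{i<j}[y_i-y_j]^2}{\prod_{i,j}[y_i+y_j]}$$

holds for both brackets. With $y_i=2i+\nu/2$, it shows that the minimum equals

$$\frac1{[\nu]}\prod_{j=1}^l\frac{[2j]^2}{[2j+\nu]^2}.$$

Substitution in (11) gives (7) for the first bracket and (6) for the second. It also shows that $C_{m,k}\to C_m$ as $k\to\infty$.

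*Comparison.* For the inequality in (a), we may assume that $s=1$ near 0. Indeed, for a fixed $q$ we can replace $s$ by $\max(s,1_{[-\eta,\eta]})$ and let $\eta\downarrow0$.

The optimal $R$ for $D_l$ is orthogonal to all polynomials in $\xi^{-2}$ of degree less than $l$ with respect to $\xi^{-4}d\mu$. The same holds for $E_l$ with respect to $\xi^{-2}d\mu$. In both cases it therefore has $l$ positive roots, and $R(\xi)=\prod_j(1-\xi_j^2/\xi^2)$.

Define $\Theta(\xi)=\xi+\int_\xi^\infty s$. This map is nondecreasing, satisfies $\Theta(\xi)\ge\xi$, and carries $\mu$ to Lebesgue measure on $(N,\infty)$. Since $\Theta(\xi)/\xi$ is nonincreasing,

$$\Theta(\xi')/\Theta(\xi)\ \text{ lies between }1\text{ and }\xi'/\xi\qquad(\xi,\xi'>0). \tag{12}$$

Thus $R^*(\xi)=\prod_j\{1-\Theta(\xi_j)^2/\xi^2\}$ satisfies $|R^*(\Theta(\xi))|\le|R(\xi)|$. Consequently, replacing $s$ by $1_{[-N,N]}$ cannot increase $D_l$ or decrease $E_l$. The result follows from (11). □

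### 6.3. Proof of Theorem 1

The lower bound $C_m^*\ge C_m\ge\pi m$ follows from Theorem 2, whose proof does not use Theorem 1.

For the upper bounds, take any $r>r_0$ and replace every function $g(t)$ by $g(\delta^2t/r^2)/r$. By Lemma 1, this reduces the problem to $\delta=1$ and $r_0\le1$. We must bound $|g(0)|$ for $g=f+P_+\in\mathcal G_m$ with $\|g\|_2\le1$, and we may assume that $P\ne0$. All implied constants below are absolute.

By (F1) and (5),

$$\|h\|_\infty\le\max(c,\|h\|_2)\qquad\text{for }h\in(c\mathcal F)\cap L_2. \tag{13}$$

We apply this to filtered versions of $f$. Let $\gamma\in\{0,1\}$, let $\psi$ be real with $\tilde\psi,\tilde\psi'\in L_2$, and suppose that $\Phi=\gamma+\tilde\psi$ vanishes near 0. Define $v$ by $\tilde v=\Phi q$, and put $h=\gamma g+\psi*g-v$. Then

$$\|h\|_\infty\le\max(\gamma+\|\psi\|_1,\ \|h\|_2). \tag{14}$$

To prove this, suppose first that $\tilde\psi$ is smooth with compact support. Then $h=\gamma f+\psi*f$ is a locally uniform limit of combinations of translates of $f$ whose absolute coefficients sum to at most $\gamma+\|\psi\|_1$. So (F1), (F2) and (13) apply. In general, approximate $\tilde\psi$ in the Sobolev space $H^1$ by such functions, keeping $\Phi=0$ on a fixed neighbourhood of 0. Then $\psi$ converges in $L_1$ by (9), and $h$ converges in $L_2$, which proves (14).

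*Step 1: finiteness.* For $a>0$, take $\gamma=1$ and $\Phi(\xi)=\max(1-a^2/\xi^2,0)$. Then $\|\psi\|_2\le a^{1/2}$, and $\|\psi\|_1\le2$ by (9). Since $|\Phi|\le1$, we have $\|g+\psi*g\|_2\le1$. Hence (14) gives $\|h\|_\infty\le3+\|v\|_2$. Taking the inner product of $v=(g+\psi*g)-h$ with $v$ yields

$$\|v\|_2^2\le\|v\|_2+\|v\|_1(3+\|v\|_2). \tag{15}$$

The function $\tilde v-c_1/(1+i\xi)$ is integrable. Thus $v$ is continuous apart from a jump $c_1$ at 0, and $h$ is continuous. For the right-continuous version of $v$, formula (10) applies, and

$$|g(0)-v(0)|\le3+\|v\|_2+a^{1/2}. \tag{16}$$

We next bound $\|v\|_1$. For $q_0\in\mathcal Q_l$ and $x=a/\xi\in[-1,1]$, we can write $\Phi q_0=xR(x)$ with $\deg R\le l+1$. Then

$$\|\Phi q_0\|_2^2=a\int_{-1}^1|R|^2,\qquad \|(\Phi q_0)'\|_2^2=a^{-1}\int_{-1}^1x^2|R+xR'|^2.$$

The $L_2$ Markov inequality (Hille, Szegő and Tamarkin, 1937) states that $\|R'\|_2\le c(\deg R)^2\|R\|_2$ on $[-1,1]$, with an absolute constant $c$. Therefore

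$$\|(\Phi q_0)'\|_2=O(l^2/a)\,\|\Phi q_0\|_2\qquad(q_0\in\mathcal Q_l). \tag{17}$$

Take $l=m$, and let $a$ be a large absolute multiple of $m^2$. By (9) and (17), $\|v\|_1\le\|v\|_2/2$, so (15) gives $\|v\|_2\le5$.

With $s=1_{[-a,a]}$ and $q^*=(1-a^2/\xi^2)q\in\mathcal Q_{m+2}$, we have $v(0)=\ell_s(q^*)$ and $I_s(q^*)=\|v\|_2^2$. Lemma 2 gives $v(0)^2\le25C_{m+2}a/\pi$. Together with (16), this proves that $C_m^*<\infty$.

In Steps 2–4, $m$ is large.

*Step 2: the set on which $q$ is large.* Let $U=\{\xi\ne0:|q(\xi)|>m^3\}$, and write $V=V(1_U)$. We show that

$$V\le1+O(1/m). \tag{18}$$

Let $Z$ consist of 0, the real solutions of $|q|=m^3$, and the real parts of the complex zeros of $q$. This symmetric set has at most $3m$ points. On $U$, let $\chi$ be $m^2\operatorname{dist}(\xi,Z)-1$ truncated to $[0,1]$. Off $U$, let $\chi=0$.

On the support of $\chi$ we have $|\chi'|\le m^2$ and $|q'/q|\le(2m-1)m^2$. Apply (14) with $\gamma=0$ and $\Phi=\chi/q$. Since $|\Phi|\le m^{-3}1_U$ and $|\Phi'|\le2\cdot1_U$,

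$$\|\psi\|_2\le m^{-3}V^{1/2},\qquad\|\psi\|_1\le4m^{-3/2}V^{1/2}.$$

Here $\tilde v=\chi$, so $\|v\|_2\le V^{1/2}$ and $v(0)\ge V-2/m$. All the functions involved in $v=\psi*g-h$ are continuous. Evaluating at 0 gives

$$V-2/m\le\|\psi\|_2+\|\psi\|_1+V^{1/2}\le(1+5m^{-3/2})V^{1/2},$$

which proves (18).

*Step 3: high frequencies.* Put $N=\pi V$, so that $0<N\le4$. We claim that

$$|q(\zeta)|\le2m^3e^{mN/|\zeta|}\qquad(\zeta\in\mathbb C\setminus\{0\}). \tag{19}$$

Each of $(\operatorname{Re}q)^2$ and $(\operatorname{Im}q)^2$ is a polynomial of degree at most $m$ in $y=\xi^{-2}$, bounded by $m^6$ off $U$. Let

$$y_j^*=N^{-2}\cos^2(j\pi/2m),\qquad 0\le j\le m.$$

The map $\Theta$ for $s=1_U$ sends $(0,\infty)\setminus U$ onto $[N,\infty)$. For $j<m$ we can therefore choose $\xi_j\in(0,\infty)\setminus U$ with $\Theta(\xi_j)^{-2}=y_j^*$. Set $y_j=\xi_j^{-2}$ for $j<m$, and $y_m=0$. From $y_j^*\le y_j$ and (12), for complex $y$ and $i\ne j$,

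$$\frac{|y-y_i|}{|y_j-y_i|}\le\frac{|y|+y_i^*}{|y_j^*-y_i^*|}.$$

Let $L_j$ and $L_j^*$ be the Lagrange bases for the two sets of nodes. Write $T_d$ for the Chebyshev polynomial of degree $d$. The numbers $L_j^*(-|y|)$ alternate in sign, and $T_{2m}(N\sqrt{y_j^*})=(-1)^j$. Hence

$$\sum_j|L_j(y)|\le\sum_j|L_j^*(-|y|)|=\big|T_{2m}(iN|y|^{1/2})\big|\le e^{2mN|y|^{1/2}}.$$

Interpolation of the two squares now proves (19).

Return to the filter of Step 1, with $a=m^{3/4}$. Cauchy's estimate on $|\zeta|=a/2$ gives

$$|c_j|a^{-j}\le2m^3e^{8m^{1/4}}2^{-j}.$$

Let $q_0$ consist of the first $l=\lceil20m^{1/4}\rceil$ terms of $q$. Then $\Phi(q-q_0)$ and its derivative have $L_2$ norms $O(e^{-m^{1/4}})$. By (17) and (9), $\|v\|_1=O(m^{-1/8})(1+\|v\|_2)$. So (15) gives

$$\|v\|_2\le1+O(m^{-1/8}). \tag{20}$$

*Step 4: the sharp constant.* Let $d=\lceil m^{9/10}\rceil$ and $\eta=m^{-1/10}$, and put

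$$\rho(\xi)=\frac{T_d(1+\eta^2/a^2-\eta^2/\xi^2)}{T_d(1+\eta^2/a^2)}.$$

This is a polynomial in $\xi^{-2}$ with constant term 1, and $|\rho|\le1$ for $|\xi|\ge\eta$. For $\eta\le|\xi|\le a$,

$$|\rho(\xi)|\le2e^{-d\eta/a}\le2e^{-m^{1/20}}.$$

Bernstein's inequality for the trigonometric polynomial $\rho(\eta/\sin x)$ gives $|1-\rho(\xi)|\le\pi d\eta/|\xi|$ for $|\xi|\ge\eta$. Hence $\int_{|\xi|\ge\eta}(1-\rho)^2=O(m^{4/5})$.

Let $s$ be the indicator of $S=U\cup[-\eta,\eta]$, and let

$$q^*=\rho\,(1-a^2/\xi^2)\,q\in\mathcal Q_{m+2d+2}.$$

Its first coefficient is $c_1$. It equals $\rho\tilde v$ for $|\xi|\ge a$, and on $[-a,a]\setminus S$ it is smaller than every negative power of $m$. By (18) and (20), both $V(s)$ and $I_s(q^*)$ are at most $1+O(m^{-1/10})$. Lemma 2 therefore gives

$$|\ell_s(q^*)|\le(\pi m)^{1/2}+O(m^{2/5}).$$

By (10) and the Cauchy–Schwarz inequality,

$$|v(0)-\ell_s(q^*)|\le\frac1{2\pi}\int_{|\xi|\ge a}(|1-\rho|+1_S)|\tilde v|+o(1)=O(m^{2/5}).$$

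With (16) we obtain $|g(0)|\le(\pi m)^{1/2}+O(m^{2/5})$, which proves (a).

*Step 5: the case $m=1$.* Write $P=\Delta$. For $a>0$,

$$h_a=f(\cdot+a)-f=g(\cdot+a)-g-\Delta1_{[-a,0)}$$

belongs to $2\mathcal F$. By (13), $\|h_a\|_\infty\le2+|\Delta|a^{1/2}$. Averaging over $[-a,0)$ gives

$$|\Delta|\le(2/a)^{1/2}+2+|\Delta|a^{1/2}.$$

The choice $a=1/6$ yields $|\Delta|\le9.24$. Averaging $g(0)=g(a)-h_a(0)$ over $0<a<1/6$ then gives

$$|g(0)|\le\sqrt6+2+\tfrac23(9.24)/\sqrt6<7.$$

For the lower bound, let $\mathcal F$ consist of the $L$-Lipschitz functions bounded by 1, so that $r_0\le1$. Let $f$ interpolate the points $(-1/L,0)$, $(0,1)$ and $(2/L,-1)$ linearly, and be constant beyond them. Then $g=f+H$ has $g(0)=2$ and $\|g\|_2^2=3/L$. Thus $r_1\ge2$ when $L\ge3/\delta^2$. □

### 6.4. Proof of Theorem 2

For $\lambda>0$, put $s_\lambda=(1+\lambda w)^{-1}$. We first show that

$$\inf_{\lambda>0}(\delta^2+\lambda)V(s_\lambda)\le r_0^2. \tag{21}$$

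Consider the space of real $f$ with $J_w(f)<\infty$ whose transforms are bounded and compactly supported. On this space, the constraints $\|f\|_2^2\le\delta^2$ and $J_w(f)\le1$ imply $f(0)\le r_0$, and both are strict at $f=0$.

Let $r>r_0$. By Lagrange duality, followed by a small increase of the multipliers, there are $\lambda_1,\lambda_2>0$ such that, throughout this space,

$$f(0)-\lambda_1\|f\|_2^2-\lambda_2J_w(f)\le r-c,\qquad c=\lambda_1\delta^2+\lambda_2.$$

The supremum of the left side is $V(s_\lambda)/(4\lambda_1)$, where $\lambda=\lambda_2/\lambda_1$. Hence $(\delta^2+\lambda)V(s_\lambda)\le4c(r-c)\le r^2$, which proves (21).

Now let $s=s_\lambda$ be integrable, let $g=f+P_+\in\mathcal G_m\cap L_2$, and put $u=\tilde g-(1-s)q$. Since $\tilde f=\tilde g-q$ away from 0, completing the square gives

$$\|g\|_2^2+\lambda J_w(f)=\frac1{2\pi}\int\frac{|u|^2}s+I_s(q). \tag{22}$$

In particular, $u$ and $\operatorname{Re}\tilde g$ are integrable. By (10),

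$$g(0)=\frac1{2\pi}\int\operatorname{Re}u+\ell_s(q). \tag{23}$$

The Cauchy–Schwarz inequality yields

$$g(0)^2\le V_m(s)\{\|g\|_2^2+\lambda J_w(f)\}. \tag{24}$$

Lemmas 1 and 2, together with (21), now give $r_m^2\le C_mr_0^2$. Sharpness follows from Theorem 3(a), proved next, and from $C_{m,k}\to C_m$. □

### 6.5. Proof of Theorem 3

Put $\beta=k-1/p$. The map $g\mapsto Ag(\cdot/b)$ multiplies $g(0)$, $\|g\|_2$ and $\|f^{(k)}\|_p$ by $A$, $Ab^{1/2}$ and $Ab^{-\beta}$, respectively. As in Donoho and Low (1992), it follows that for $\mathcal F_{k,p}$,

$$r_m=\kappa_mL^{1/(2\beta+1)}\delta^{2\beta/(2\beta+1)}, \tag{25}$$

where $\kappa_m$ is the value of (5) at $\delta=L=1$.

(a) Take $s=(1+\xi^{2k})^{-1}$. Equality holds in (24) when $u=s$ and $q$ is a suitable multiple of the maximizer in $V_m(s)$. This choice is admissible: $\tilde g=s+(1-s)q$ and $(i\xi)^k(\tilde g-q)$ lie in $L_2$, and the latter is the transform of $f^{(k)}$ because $m\le k$.

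Thus $V_m(s)$ is the supremum of $g(0)^2$ subject to $\|g\|_2^2+\|f^{(k)}\|_2^2\le1$. For $m=0$ that supremum is $V(s)$. By (25), it also equals $\kappa_m^2$ times a factor that does not depend on $m$. Lemma 2(b) now gives $r_m^2/r_0^2=C_{m,k}$.

When $m=k$, both terms of (7) equal $k$. This follows from the identities $\prod_{j=1}^{k-1}2\sin2j\vartheta=k$ and $\prod_{j=1}^{k}2\sin(2j-1)\vartheta=2$.

(b) Put $s=\tilde K$. We have $\int KH=1/2$, $\tilde G=(1-s)/(i\xi)$ and $\int GH=D_0/\pi$. Hence $\hat\theta=\int g^*dY$, where $g^*=K+cG$ and $c=\pi/(2D_0)$.

Write $g^*=f^*+cH$. This function corresponds to $u=s$ and $q=c/(i\xi)$, and $g^*(0)=V_1(s)$. Polarizing (22) and using (23), we get

$$g(0)=\int g^*g+b^{2k}\int f^{*(k)}f^{(k)}\qquad(g\in\mathcal G_1\cap L_2).$$

The functions $g^*$ and $f^{*(k)}$ decay exponentially, and members of $\mathcal G_1$ grow at most polynomially. Smooth truncation therefore extends the identity to all of $\mathcal G_1$. So $\hat\theta$ has accuracy

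$$\delta\|g^*\|_2+b^{2k}L\|f^{*(k)}\|_2\le\{(\delta^2+b^{2k}L^2)\,C_{1,k}V(s)\}^{1/2}.$$

Since $V(s)$ is proportional to $1/b$, the stated bandwidth minimizes the right side. By (21) and part (a), the minimum is at most $r_1$.

(c) Only $p=\infty$ remains. By (25) we may take $\delta=L=1$. Setting $C_0=1$, we show that $r_m^2\to C_m/\pi$ for every $m\ge0$.

Suppose that $g=f+P_+\in L_2$ has $\tilde g=q$ for $|\xi|>N$. Then (23) and Lemma 2, with $s=1_{[-N,N]}$, give

$$g(0)^2\le C_mN\|g\|_2^2/\pi, \tag{26}$$

and equality is attained. For $N<1$, take an extremal $g$ of norm one. Then $f^{(m)}$ lies in $L_2$ and has spectrum in $[-N,N]$, so $\|f^{(k)}\|_\infty=O(N^k)$. Letting $N\uparrow1$ gives $\liminf r_m^2\ge C_m/\pi$.

Conversely, let $g_k=f_k+(P_k)_+$ be feasible in (5). Let $\tilde\psi$ be real, even, smooth, compactly supported, and equal to 1 near $[-1,1]$. Then

$$f_k-\psi*f_k=R_k*f_k^{(k)},\qquad\tilde R_k=(1-\tilde\psi)(i\xi)^{-k},$$

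and $\|R_k\|_1\to0$ by (9). Hence

$$g_k-\psi*g_k-\{(P_k)_+-\psi*(P_k)_+\}\to0\quad\text{uniformly}.$$

The map $P\mapsto P_+-\psi*P_+$ into $L_2[-1,1]$ is injective, because $\psi*P_+$ is smooth. So the $P_k$ are bounded.

Every subsequence has a further subsequence along which $P_k\to P$ and $g_k\to g$ weakly in $L_2$. The last display shows that $g_k$ then converges pointwise to $g=\psi*g+P_+-\psi*P_+$. As this holds for every such $\psi$, we have $\tilde g=q$ for $|\xi|>1$. Now (26) gives $\limsup g_k(0)^2\le C_m/\pi$. □

### 6.6. Proof of Theorem 4

We treat $m\ge1$. For $m=0$, omit the step function and the estimation of $\tau$. Define $A$ and $b$ by $Ab^{1/2}=\delta$ and $Ab^{-\beta}=L$. Then $r_m=\kappa_mA$ and $A=z\sigma(nb)^{-1/2}$. Also $A/b\to0$, and $nb$ grows as a power of $n$. Fix $\eta>0$.

*Lower bound.* Choose $u=f+P_+$ with $\deg P<m$, $\|u\|_2<1$, $\|f^{(k)}\|_p<1$ and $u(0)>\kappa_m-\eta$. On each half-line, $u$ and its first $k$ derivatives lie in $L_p$. After multiplication by a sufficiently wide smooth cutoff, we may therefore assume that $u$ has compact support.

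Fix $\tau\in Q$ and $\Delta_0<\Delta<M$. For large $n$, both functions

$$\Delta1_{[\tau,1]}\pm Au((\cdot-\tau)/b)$$

belong to the family. Moreover,

$$\sum_iA^2u((t_i-\tau)/b)^2\to z^2\sigma^2\|u\|_2^2<z^2\sigma^2.$$

The testing argument of Section 6.1 gives $r_m^{\rm reg}\ge(\kappa_m-\eta)A$ for large $n$.

*Upper bound.* Lemma 1 with $\delta=L=1$ supplies a compactly supported $K$ with $B(K)+\|K\|_2<\kappa_m+\eta$. Approximate $K$ in $L_2$ by smooth kernels, supported in a fixed interval, that have the same moments of order less than $k$ on each half-line. By Taylor's formula on each side of 0, $B(K)$ changes by an arbitrarily small amount. We may thus assume that $K$ is smooth.

Put

$$\hat g(x)=\frac1{nb}\sum_iY_iK\Big(\frac{t_i-x}b\Big).$$

Uniformly over the family, $\hat g(\tau)$ is normal with absolute bias at most $AB(K)+O(1/(nb))$. Its standard deviation is $(1+o(1))A\|K\|_2/z$.

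Let $l=\lceil\log^2n\rceil$. Let $\hat\tau$ be a design point $t_i$ maximizing the absolute difference between the averages of $Y_{i+1},\dots,Y_{i+l}$ and $Y_{i-l+1},\dots,Y_i$. With probability tending to one, uniformly over the family, all averages of $l$ consecutive errors are $o(1)$ and $\max_i|Y_i|\le\log n$.

On this event the difference is at least $\Delta_0-o(1)$ at the jump, and is $o(1)$ for windows that miss it. Hence $|\hat\tau-\tau|\le(l+1)/n$. Since $\|\hat g'\|_\infty=O(b^{-1}\log n)$ on the same event,

$$|\hat g(\hat\tau)-\hat g(\tau)|=O\Big(\frac{\log^3n}{nb}\Big)=o(A).$$

For $\hat\theta=\hat g(\hat\tau)$ and $r=(\kappa_m+2\eta)A$, the worst-case error probability in each tail therefore has upper limit strictly below $\alpha$. Since $\eta$ is arbitrary, the theorem follows. □
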